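# Adaptive Root-n Inference for the Response Density in Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Hernandez-Bejarano (2026) proved a $\sqrt n$ functional central limit theorem for the response density in regression with parametric noise, one covariate and a twice differentiable regression function. We prove such a theorem for $d$ covariates and unknown, arbitrarily low Hölder smoothness, and we find the exact cost of not knowing the smoothness. We assume a design density bounded away from zero and infinity, and a smooth noise family satisfying a linear independence condition. Student $t$ noise with unknown scale and degrees of freedom is covered, as is normal noise with known variance.

The estimator selects its order of bias correction from the data. Among confidence intervals that are honest over all Hölder classes, the smallest asymptotic length near a regression function of smoothness $s$ is that of order $2\lceil d/(4s)\rceil$. One procedure attains it for every $s>0$. We also find the optimal length when honesty is required only down to smoothness $r$, except at boundary pairs $(r,s)$. Normal noise with unknown variance behaves differently. For $d\le3$, $s>d/4$ and noninteger $d/(4r)$, the optimal order is $\lceil d/(4r)\rceil$, and the length constant diverges as $r\to0$.

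JEL Codes: C13; C14.

Keywords: Adaptive inference; Density estimation; Functional convergence; Honest confidence intervals; Nonparametric regression.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=\mu(X)+e,\qquad X\in[0,1]^d,\qquad e\sim f(\cdot|\theta)\ \text{ independent of }X.\tag{1}$$

The function $\mu$, the design density $f_X$ and the parameter $\theta$ are unknown. We study inference on the response density $f_Y(y)=\mathbb E f(y-\mu(X)|\theta)$.

Earlier $\sqrt n$ results for $f_Y$ are of two kinds. The first leaves the noise density unspecified and uses a convolution estimator [Escanciano and Jacho-Chávez (2012); Støve and Tjøstheim (2012); Schick and Wefelmeyer (2013)]. These results need $\mu(X)$ to have a regular density, for instance because $\mu'>0$. The second is due to Zhao and Hernandez-Bejarano (2026), hereafter ZH, who work with a parametric noise family. Their Theorem 1 is a functional central limit theorem (CLT) on bounded intervals, for $d=1$ and twice differentiable $\mu$ and $f_X$. Some structure is needed, since arbitrary normal location mixtures cannot be estimated at rate $\sqrt n$ [Kim (2014)].

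In both approaches the user must know that $\mu$ is smooth. A rougher $\mu$ can be handled by a bias correction of higher order $k$, at the price of a larger variance. Bonhomme et al. (2024) construct such corrections in likelihood models, building on Bhattacharyya (1946), Waterman and Lindsay (1996) and Mackey et al. (2018). Their order must match an assumed rate for the nuisance estimate, and they leave its selection open. Selection is delicate because honest confidence intervals typically cannot adapt to smoothness [Low (1997); Cai and Low (2004)] without restrictions such as self-similarity [Giné and Nickl (2010)].

Our first goal is a functional CLT with a data-driven order. Given any lower bound $r>0$ on the smoothness, we construct an estimator that is asymptotically Gaussian, uniformly over Hölder balls of smoothness $r$. The limit theorem holds on the whole real line and for density derivatives. If the true smoothness is $s\ge r$, then with probability tending to one the selected order is at most

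$$\kappa(r,s)=\min\{k\ge1:\ a(k+1)>d/2\},\qquad a(j)=\begin{cases}(j-1)s+r,&j\text{ odd},\\ (j-2)s+2r,&j\text{ even}.\end{cases}\tag{2}$$

The order-$k$ bias is controlled by the $(k+1)$-th absolute moment of an approximation error. Even moments of that error can be estimated at nearly the rate $\sqrt n$, and they bound all higher moments. The data can therefore certify that the bias is negligible.

The second goal is to show that (2) is optimal. Unless $\kappa\ge2$ and $a(\kappa)=d/2$, no honest interval has a smaller asymptotic length constant. Letting $r\to0$ gives one procedure that needs no smoothness input and is optimal, among intervals honest over all Hölder classes, for every $s>0$.

These attainability results require the $\theta$-derivatives of $f$ to be linearly independent of its location derivatives. This fails for normal noise with unknown variance, a leading example in ZH. Our third goal is to treat that case. We prove a different lower bound there, and we attain it when $d\le3$, $s>d/4$ and $d/(4r)$ is not an integer.

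Several tools are borrowed. The leading term of the estimator is the projection of Bonhomme et al. (2024), and its polynomial correction is in the spirit of Robins et al. (2008). Estimating a bias in order to validate a confidence set appears in Robins and van der Vaart (2006) and Liu et al. (2020). Close-pair variance estimators appear in Robins et al. (2008) and Shen et al. (2020). Moment-matching priors follow Lepski et al. (1999), Shen et al. (2020) and Wu and Yang (2020). Wang et al. (2026) also contrast known and unknown normal variance, for adaptive intervals in a contamination model. To our knowledge, the adaptive CLT and the optimal adaptive lengths are new.

Section 2 states the results, Section 3 tabulates the optimal orders, and Appendix A contains the proofs.

## 2 Main results

Write $\|\mu\|_s$ for the Hölder norm of order $s>0$ on $[0,1]^d$, which involves derivatives up to order $\lceil s\rceil-1$. Let $\mathcal P(s,L)$ be the set of $P=(\mu,f_X,\theta)$ with $\|\mu\|_s\le L$, $1/L\le f_X\le L$ and $\theta\in\Theta$.

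Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. A sequence of confidence sets is *$r$-honest* if, for every $L$, its minimal coverage over $\mathcal P(r,L)$ has lower limit at least $1-\alpha$.

Fix an integer $j_0\ge1$, and let $\mathbb H$ be the Sobolev space of functions on $\mathbb R$ with $j_0$ square-integrable derivatives. Convergence in $\mathbb H$ implies uniform convergence on $\mathbb R$ of a function and its first $j_0-1$ derivatives.

### 2.1 Adaptive functional CLT

**Assumption 1.** (i) $\Theta$ is a compact subset of a Euclidean space; the parameter may also be absent. (ii) For $\theta$ in a neighborhood of $\Theta$, $f(u|\theta)$ is a positive density, infinitely differentiable in $(u,\theta)$. (iii) On $\Theta$ these densities are distinct and have mean zero and bounded variance. (iv) For every partial derivative $D$ in $(u,\theta)$ and every $q<\infty$, there is $\rho>0$ such that

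$$\sup_{\theta\in\Theta}\mathbb E_\theta\sup_{|t|+|\theta'-\theta|\le\rho}\left\{\frac{|Df(e+t|\theta')|}{f(e+t|\theta')}+\frac{f(e+t|\theta')}{f(e|\theta)}+\frac{f(e|\theta)}{f(e+t|\theta')}\right\}^q<\infty .$$

**Assumption 2.** For every $\theta\in\Theta$ and every $K$, the components of $\partial_\theta f$ and the functions $f',\dots,f^{(K)}$ are linearly independent.

Assumption 1 asks for more smoothness of the noise than ZH do. It holds for the normal, logistic and Student $t$ families, the last with more than two degrees of freedom.

Assumption 2 is automatic when there is no unknown parameter. It holds for Student $t$ noise with unknown scale and degrees of freedom. Indeed, as $|u|\to\infty$, each $f^{(j)}/f$ tends to zero, the scale score tends to a nonzero constant, and the remaining score is unbounded.

For $k\ge1$ define

$$S_j=(-1)^jf^{(j)}/f,\qquad S=(S_1,\dots,S_k)^T,\qquad \mathcal I_k=\mathbb E[S(e)S(e)^T],$$

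$$\psi=\partial_\theta f/f,\qquad \psi_k=\psi-\mathbb E[\psi(e)S(e)^T]\,\mathcal I_k^{-1}S,\qquad \mathcal J_k=\mathbb E[\psi_k(e)\psi_k(e)^T].$$

With $A_k(y)=\mathbb E[(f\psi_k)(y-\mu(X))]$, the influence function of order $k$ is

$$\zeta_k(X,e)(y)=f(y-\mu(X))-f_Y(y)+(fS)(y-\mu(X))^T\mathcal I_k^{-1}S(e)+A_k(y)^T\mathcal J_k^{-1}\psi_k(e).\tag{3}$$

Under Assumption 2, $\mathcal J_k$ is invertible. Otherwise we use its Moore–Penrose inverse. Let $G_k$ be the centered Gaussian element of $\mathbb H$ with the covariance of $\zeta_k$:

$$\begin{aligned}\Sigma_k(y,y')={}&\mathrm{Cov}\{f(y-\mu(X)),f(y'-\mu(X))\}\\&+\mathbb E[(fS)(y-\mu(X))^T\mathcal I_k^{-1}(fS)(y'-\mu(X))]+A_k(y)^T\mathcal J_k^{-1}A_k(y').\end{aligned}\tag{4}$$

The variance $\Sigma_k(y,y)$ is nondecreasing in $k$; see (16).

We now construct the estimator for a given $r>0$. We may assume $r\le\lfloor d/4\rfloor+1$, since this value already gives $\kappa=1$. Put $K=\lceil5d/\min(r,1)\rceil$.

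**Step 1: preliminary estimates.** Set aside the last two blocks of $n_0=\lceil n/\log n\rceil$ observations, and let $N=n-2n_0$. Let $\hat\mu$ be the regressogram of the first block on dyadic cubes of side $\asymp n^{-1/(4d)}$. With $F(\cdot|\theta)$ the noise distribution function, put

$$H(u;\theta,x)=F(u|\theta)+\sum_{j=1}^K(-1)^jx_jf^{(j-1)}(u|\theta).$$

Let $(\hat\theta,\hat x)$ minimize, over $\theta\in\Theta$ and $|x|\le1/\log n$, the supremum distance between $H(\cdot;\theta,x)$ and the empirical distribution function of $Y_i-\hat\mu(X_i)$ in the second block. In Steps 2–4, all quantities derived from $f$ are evaluated at $\hat\theta$. For $i\le N$ put $a_i=\hat\mu(X_i)$ and $R_i=Y_i-a_i$.

**Step 2: estimating polynomials.** Divide $[0,1]^d$ into dyadic *cells* of side $h$, with $m:=nh^d\asymp\log^3n$. Let $W=(w_{ij})_{i,j\le N}$ be the hat matrix of least squares on polynomials of degree at most $\lfloor d/4\rfloor$, fitted separately in each cell. Define the unobserved vectors

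$$\Delta=(\mu(X_i)-a_i)_{i\le N},\qquad \bar\Delta=W\Delta,\qquad b=\Delta-\bar\Delta .$$

For $1\le l\le K$, let $Z_l$ be $l!$ times the $l$-th coordinate of $\mathcal I_K^{-1}(S_1,\dots,S_K)^T$. Given a polynomial $F$ in $\Delta_1,\dots,\Delta_N$ of degree at most $K$, expand it into monomials and replace each power $\Delta_i^l$, $l\ge1$, by $Z_l(R_i)$. Denote the resulting statistic by $[F]$.

**Step 3: the estimator of order $k$.** Put $\hat A_k=N^{-1}\sum_{i\le N}(f\psi_k)(\cdot-a_i)$, and define the $\mathbb H$-valued quantities

$$g_i(u)=f(\cdot-a_i)+(fS)(\cdot-a_i)^T\mathcal I_k^{-1}S(u)+\hat A_k^T\mathcal J_k^{-1}\psi_k(u),$$

$$c_{ij}=\frac1{j!}\Big\{(fS_j)(\cdot-a_i)-\int g_i(u)S_j(u)f(u)\,du\Big\},\qquad F_k=\sum_{i\le N}\sum_{j=k+1}^Kc_{ij}\sum_{l=0}^k\binom jl b_i^l\,\bar\Delta_i^{\,j-l}.$$

The estimator of order $k$ is

$$\hat f_k=\frac1N\Big\{\sum_{i\le N}g_i(R_i)+[F_k]\Big\}.\tag{5}$$

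**Step 4: choice of the order.** Let $\hat M_0=1$, and let $\hat M_q=N^{-1}[\sum_ib_i^q]$ for even $q\ge2$. Put

$$\hat T_k=h^{r(k+1-q)}\hat M_q\sqrt n\log n,\qquad q=2\lfloor k/2\rfloor.\tag{6}$$

Draw $U$ uniformly from $[1,2]$, independently of the data. Let $\hat k$ be the smallest $k\le\kappa(r,r)$ with $\hat T_k\le U$, or $\kappa(r,r)$ if there is none. Our estimator is $\hat f_Y=\hat f_{\hat k}$.

**Theorem 1.** *Suppose Assumptions 1–2 hold, and fix $r>0$ and $L$.*

*(i) There is a random order $k^\circ$, depending on $(n,P)$ and independent of the first $N$ observations, such that, uniformly over $\mathcal P(r,L)$, $\mathbb P(\hat k=k^\circ)\to1$ and*

$$\sqrt n(\hat f_Y-f_Y)=\frac1{\sqrt N}\sum_{i\le N}\zeta_{k^\circ}(X_i,e_i)+o_p(1)\quad\text{in }\mathbb H.\tag{7}$$

*The bounded Lipschitz distance between the laws of $(\hat k,\sqrt n(\hat f_Y-f_Y))$ and $(k^\circ,G_{k^\circ})$ tends to zero uniformly. Here the $G_k$ are independent of $k^\circ$.*

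*(ii) For every $s\ge r$, $\mathbb P\{\hat k\le\kappa(r,s)\}\to1$ uniformly over $\mathcal P(s,L)$.*

**Remark 1.** If $r>d/4$, then $\hat k=1$. This covers the regression functions and designs of ZH. For symmetric noise families, $\Sigma_1$ is their covariance with its middle term divided by $\mathcal I_1\mathbb E(e^2)$. This number is at least one, with equality only for normal noise. It equals $10/7$ for the $t_4$ noise in their simulations.

Let $\hat\Sigma$ be (4) with $k=\hat k$, with $\theta=\hat\theta$, and with the law of $\mu(X)$ replaced by the empirical law of $a_1,\dots,a_N$. Let $\hat c$ be the $(1-\alpha)$ quantile of the supremum norm of a centered Gaussian process with covariance $\hat\Sigma$.

**Corollary 1.** *Under the conditions of Theorem 1, $\sup_{y,y'}|\hat\Sigma-\Sigma_{k^\circ}|=o_p(1)$ uniformly over $\mathcal P(r,L)$. For every $\eta>0$, the interval and the band*

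$$\hat f_Y(y)\pm\frac{z\,\hat\Sigma(y,y)^{1/2}+\eta}{\sqrt n},\qquad\qquad \Big\{\hat f_Y(y)\pm\frac{\hat c+\eta}{\sqrt n},\ y\in\mathbb R\Big\}\tag{8}$$

*are $r$-honest, the interval uniformly in $y$.*

The margin $\eta$ covers points where the variance vanishes.

### 2.2 The optimal length of honest intervals

Fix $y$ and a point $P_0=(\mu_0,f_0,\theta_0)$ of some $\mathcal P(s,L)$. If $\theta$ is present, let $\theta_0$ be interior to $\Theta$. Consider $r$-honest, possibly randomized, intervals $\mathrm{CI}_n$ for $f_Y(y)$. Let $w(r,s)$ be the infimum of the numbers $w$ for which some such sequence satisfies

$$\sup_{\|\mu-\mu_0\|_s\le\eta}\mathbb P_{(\mu,f_0,\theta_0)}\big(\sqrt n\,|\mathrm{CI}_n|>w\big)\to0\quad\text{for some }\eta>0.\tag{9}$$

Define $w(0,s)$ in the same way, requiring $r$-honesty for every $r>0$. In the next three theorems, $\Sigma_k$ is evaluated at $P_0$.

**Theorem 2.** *Let $0<r\le s$. Under Assumption 1,*

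$$w(r,s)\ge2z\,\Sigma_k(y,y)^{1/2}\quad\text{for }k=1\text{ and for every }k\text{ with }a(k)<d/2 .$$

*If Assumption 2 also holds, then*

$$w(r,s)\le2z\,\Sigma_{\kappa}(y,y)^{1/2},\qquad\kappa=\kappa(r,s),$$

*with equality whenever $\kappa=1$ or $a(\kappa)\ne d/2$.*

When $\kappa\ge2$ and $a(\kappa)=d/2$, the two bounds differ by one order, and we do not determine $w(r,s)$. No such exception arises when honesty is required for all $r$.

**Theorem 3.** *Suppose Assumptions 1–2 hold. There are sequences $r_n\downarrow0$ and $\eta_n\downarrow0$, depending only on $d$, $\alpha$, $j_0$ and the noise family, with the following properties. On every $\mathcal P(s,L)$ with $s>0$, the estimator with $r=r_n$ satisfies Theorem 1(i), and $\mathbb P\{\hat k\le2\lceil d/(4s)\rceil\}\to1$ uniformly. The sets (8) with $\eta=\eta_n$ are $r$-honest for every $r>0$. Moreover,*

$$w(0,s)=2z\,\Sigma_{2\lceil d/(4s)\rceil}(y,y)^{1/2}\qquad\text{for every }s>0,$$

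*and this single sequence of intervals attains the infimum for every $s$ and $P_0$.*

Thus, when $\mu$ has smoothness $s\ge d/4$, protection against every positive smoothness costs only the step from $\Sigma_1$ to $\Sigma_2$. The sequence $r_n$ comes from a diagonal argument and is not explicit.

### 2.3 Normal noise with unknown variance

Let $e\sim N(0,\theta)$, with density $\phi_\theta$, and let $\Theta\subset(0,\infty)$ be a compact interval. Assumption 2 fails because $\partial_\theta\phi_\theta=\phi_\theta''/2$. For $k\ge2$ we have $\psi_k=0$, and

$$\Sigma_k(y,y)=\mathrm{Var}\,\phi_\theta(y-\mu(X))+\sum_{j=1}^k\frac{\theta^j}{j!}\,\mathbb E\big[\phi_\theta^{(j)}(y-\mu(X))^2\big].\tag{10}$$

Very fine oscillations of $\mu$ can now pass for part of the noise, so the moments in (6) cannot be estimated accurately enough.

For $d\le3$ we modify Steps 1 and 4. In each cell $Q$, take the first four observations $(X_{Qj},Y_{Qj})$, $j\le4$, of the second block. For dyadic $\lambda\le h$, let $\chi_Q(\lambda)$ indicate that $X_{Q1}$ and $X_{Q2}$ lie in the same dyadic cube of side $\lambda$. Let $h_*=h$ if $r>d/4$. Otherwise let $h_*\le h$ be dyadic with $h_*\asymp h^{2d/(d+4r)}$. Define

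$$\tilde\theta=\frac{\sum_Q\chi_Q(h_*)(Y_{Q1}-Y_{Q2})^2}{2\sum_Q\chi_Q(h_*)},\qquad V(\lambda)=\frac{h^{2d}}{\lambda^d}\sum_Q\chi_Q(\lambda)(Y_{Q1}-Y_{Q3})(Y_{Q2}-Y_{Q4}).$$

If $r>d/4$, use $\hat\theta=\tilde\theta$ and $\hat k=1$. If $r\le d/4$, use $\hat\theta=\tilde\theta-h_*^{2r}\log n$, omit the last term of $g_i$, and set

$$\hat k=\begin{cases}\lfloor d/(4r)\rfloor+1,&\text{if }V(\lambda)\le h^d\lambda^{-d/2}\log n\text{ for all dyadic }\lambda\in[h_*,h],\\ \lfloor d/(2r)\rfloor,&\text{otherwise.}\end{cases}\tag{11}$$

In both cases, truncate $\hat\theta$ to a compact subinterval of $(0,\infty)$ whose interior contains $\Theta$. On events where a statistic is undefined, set it arbitrarily.

**Theorem 4.** *Suppose the noise is normal with unknown variance, and let $0<r\le s$.*

*(i) For any $d$, if $\mathrm{CI}_n$ is $r$-honest and $\mathbb P_{P_0}(\sqrt n|\mathrm{CI}_n|>w)\to0$, then*

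$$w\ge2z\,\Sigma_{\lceil d/(4r)\rceil}(y,y)^{1/2}.$$

*This bound tends to infinity as $r\to0$. In particular, $w(0,s)=\infty$.*

*(ii) For $d\le3$, the modified estimator satisfies Theorem 1(i) and Corollary 1. If $s>d/4$, then $\mathbb P\{\hat k=\lfloor d/(4r)\rfloor+1\}\to1$ uniformly over $\mathcal P(s,L)$. If in addition $d/(4r)$ is not an integer, then*

$$w(r,s)=2z\,\Sigma_{\lceil d/(4r)\rceil}(y,y)^{1/2}.$$

Part (i) requires short intervals at only one distribution, and $\mu_0$ may be constant. We leave open the exact adaptive length for this family when $d\ge4$ or $s\le d/4$.

## 3 Numerical illustration

Table 1 evaluates Theorems 2–4 for one covariate. An entry $k$ means that the optimal length is $2z\{\Sigma_k(y,y)/n\}^{1/2}$. The entries come from the formulas; we make no finite-sample claims.

**Table 1:** Optimal order for $d=1$, with honesty down to smoothness $r$ and true smoothness $s$.

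| Noise | $s$ | $r=0.3$ | $r=0.2$ | $r=0.11$ | $r=0.07$ | all $r>0$ |
|---|---|---|---|---|---|---|
| Assumptions 1–2 | $2$ | 1 | 2 | 2 | 2 | 2 |
| Assumptions 1–2 | $0.2$ | – | 2 | 2 | 3 | 4 |
| Assumptions 1–2 | $0.11$ | – | – | 4 | 4 | 6 |
| Assumptions 1–2 | $s=r$ | 1 | 2 | 4 | 7 | – |
| Normal, unknown variance | $2$ | 1 | 2 | 3 | 4 | $\infty$ |

Adaptation is sometimes free. At $s=0.2$, extending honesty from $r=0.2$ to $r=0.11$ leaves the order at two, although the rougher class by itself needs order four.

## A Proofs

Constants $C,c>0$ do not depend on $n$ or on the member of the class under consideration. Stochastic orders are uniform over that class, and "whp" means with probability tending to one. Put

$$\beta=\frac{\min(r,1)}{5d},\qquad \tau=\sqrt{m/n},\qquad B_j=\frac1N\sum_{i\le N}|b_i|^j,\qquad B_0=1.$$

Note that $\beta K\ge1$.

An *envelope* $\Lambda$ is a finite sum of products of the suprema in Assumption 1(iv). By Hölder's inequality, any fixed moment of an envelope is bounded when $\rho$ is small. This justifies the differentiations under integrals and the Taylor remainder bounds below.

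It also bounds $\int|Df|$ and $\sup|Df|\le\int|\partial_uDf|$. Hence $(t,\theta)\mapsto f(\cdot-t|\theta)$ is a smooth map into $\mathbb H$ with bounded derivatives. Further, $\mathbb ES_j(e)=0$, $\mathbb E\psi(e)=0$, and $\mathcal I_k,\mathcal J_k$ are smooth in $\theta$. The matrix $\mathcal I_k$ is invertible, because the Fourier transform of $\sum_jx_jf^{(j)}$ is a polynomial times a characteristic function.

**Lemma 1.** *Under Assumption 1, the following hold on $\mathcal P(r,L)$.*

*(i) Whp, $\sup|\hat\mu-\mu|\le n^{-\beta}$.*

*(ii) Whp, each cell contains at most $Cm$ of $X_1,\dots,X_N$, and $|w_{ij}|\le C/m$. On this event, for $P\in\mathcal P(s,L)$, $\max_i|b_i|\le Ch^{\min(s,\lfloor d/4\rfloor+1)}$.*

*(iii) Under Assumption 2, $\hat\theta-\theta=O_p(n_0^{-1/2})$.*

*Proof.* (i) Whp each of the $O(n^{1/4})$ coarse cubes contains at least $cn_0n^{-1/4}$ points of the first block. The sum over cubes of the squared noise averages then has conditional mean $O(n^{-1/2}\log n)$. The bias is $O(n^{-\min(r,1)/(4d)})$. Both errors are $o_p(n^{-\beta})$.

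(ii) Rescale each cell to the unit cube. The Gram matrix of the monomials has expectation at least $cm$ times the identity. By Bernstein's inequality, outside an event of probability $Ce^{-cm}$, it is at least half of this and the cell contains at most $Cm$ points. A union bound over cells gives the first claim, and hence $\sum_j|w_{ij}|\le C$. Since $\hat\mu$ is constant on cells, $b=(I-W)(\mu(X_i))_{i\le N}$. Subtracting a Taylor polynomial in each cell gives the second claim.

(iii) Given $\hat\mu$, the residuals of the second block have distribution function $H(\cdot;\theta,x)+O(n^{-1})$, where $x_j=\int(\mu-\hat\mu)^jf_X/j!=O(n^{-\beta})$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

$$\sup_u|H(u;\hat\theta,\hat x)-H(u;\theta,x)|=O_p(n_0^{-1/2}).$$

It remains to show that $\sup_u|H(u;\theta,x)-H(u;\theta',x')|\ge c(|\theta-\theta'|+|x-x'|)$ for $|x|,|x'|\le c$. If not, there are sequences with $x,x'\to0$ along which the ratio of the left side to $|\theta-\theta'|+|x-x'|$ tends to zero. By compactness and identifiability, $\theta$ and $\theta'$ have a common limit $\theta_*$ along a subsequence. The normalized differences then converge, along a further subsequence, to a nonzero direction in which the derivative of $H(u;\cdot,\cdot)$ at $(\theta_*,0)$ vanishes for every $u$. Differentiating in $u$ contradicts Assumption 2. ♢

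The next two lemmas are conditional statements. We fix a design as in Lemma 1(ii), bounded numbers $a_i$, numbers $|\Delta_i|\le2n^{-\beta}$, and $\hat\theta$ with $|\hat\theta-\theta|\le C\tau$. Then $R_i=\Delta_i+e_i$, with $e_i$ independent from $f(\cdot|\theta)$.

**Lemma 2.** *Let $2\le j\le K$, $0\le l<j$, and $F=\sum_ic_i\Delta_i^l\bar\Delta_i^{\,j-l}$, where the $c_i$ are bounded elements of a Hilbert space. Then $[F]-F=o_p(\sqrt n)$.*

*Proof.* At $\hat\theta$, $\int Z_pf=0$ and $\int Z_pS_{p'}f=p!\,\mathbf 1\{p=p'\}$ for $1\le p,p'\le K$. Expanding $f(u-\Delta_i|\theta)$ gives

$$z_{ip}:=\mathbb EZ_p(R_i)=\Delta_i^p+O(\tau)=O(n^{-\beta}),\qquad \mathbb EZ_p(R_i)^2\le C.\tag{12}$$

Each monomial of $F$ involves only one cell. The coefficients $F_\alpha$ belonging to one cell satisfy

$$\sum_\alpha\|F_\alpha\|\le Cm,\qquad\sum_\alpha\|F_\alpha\|^2\le C.\tag{13}$$

Indeed, if $l\ge1$, there are at most $Cm^{1+j-l}$ monomials, each with coefficient $O(m^{-(j-l)})$. If $l=0$, there are at most $Cm^j$, each with coefficient $O(m^{1-j})$. In both cases every coefficient is $O(1/m)$.

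By (12), a monomial in one variable is estimated with bias $O(\tau)$. There are $N$ such monomials. A monomial in two or more variables is estimated with bias $O(\tau n^{-\beta})$. Therefore

$$\|\mathbb E[F]-F\|\le Cn\tau(m^{-1}+n^{-\beta})=o(\sqrt n),$$

where $\mathbb E[F]$ denotes the mean of the statistic $[F]$.

For the variance, write each $Z_p(R_i)$ as $z_{ip}$ plus a centered variable. Fully centered products with different index sets are orthogonal, and each index set carries boundedly many monomials. By (13), their sum over a cell has bounded second moment. Every other product contains a factor $z_{ip}$, so their sum over a cell has $L^2$ norm $O(mn^{-\beta})$. The cells are independent and number $n/m$. Hence the variance of $[F]$ is $O(n/m)=o(n)$. ♢

**Lemma 3.** *Suppose $\mathcal J_k$ is invertible, or $\hat\theta=\theta$ and the last term of $g_i$ is omitted. Then, in $\mathbb H$,*

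$$\hat f_k=\frac1N\sum_{i\le N}\big\{f(\cdot-a_i-\Delta_i|\theta)+g_i(R_i)-\mathbb Eg_i(R_i)\big\}+O(B_{k+1})+o_p(n^{-1/2}).\tag{14}$$

*Also, $\hat M_q=B_q+O_p(\tau)$ for even $q\le K$.*

*Proof.* Put

$$\Psi_i(t,\theta')=f(\cdot-a_i-t|\theta')-\int g_i(u)f(u-t|\theta')\,du .$$

Then $\Psi_i(0,\hat\theta)=0$, and the $j$-th Taylor coefficient of $\Psi_i(\cdot,\hat\theta)$ at zero is $c_{ij}$. This coefficient vanishes for $j\le k$, since $\psi_k$ is orthogonal to $S$. In the first case of the lemma,

$$\partial_\theta\Psi_i(0,\hat\theta)=(f\psi_k)(\cdot-a_i)-\hat A_k,$$

which sums to zero over $i$. In the second case no expansion in $\theta$ is needed. Thus

$$\sum_i\Psi_i(\Delta_i,\theta)=\sum_i\sum_{j=k+1}^Kc_{ij}\Delta_i^j+O\big(n\{n^{-\beta(K+1)}+\tau n^{-\beta}+\tau^2\}\big).$$

The remainder is $o(\sqrt n)$. The binomial expansion of $\Delta_i^j=(b_i+\bar\Delta_i)^j$ shows that the double sum is $F_k+O(NB_{k+1})$.

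Substituting $b_i=\Delta_i-\bar\Delta_i$ writes $F_k$ as a finite sum of the polynomials in Lemma 2, because $l\le k<j$. So $[F_k]=F_k+o_p(\sqrt n)$, and (14) follows from (5).

Similarly, $\sum_ib_i^q$ is $\sum_i\Delta_i^q$ plus polynomials covered by Lemma 2. By (12), $\sum_iZ_q(R_i)=\sum_i\Delta_i^q+O_p(n\tau)$. ♢

**Proof of Theorem 1.** *Expansion at a fixed order.* By Lemma 1, we can apply Lemma 3 conditionally on the design and the two preliminary blocks. Also $\hat A_k\to A_k$ in probability in $\mathbb H$, by Lemma 1 and Chebyshev's inequality.

By the mean value theorem and the envelope bounds, $g_i(R_i)-f(\cdot-a_i|\hat\theta)$ differs from the last two terms of (3) by $o_p(1)$ in conditional $L^2$, uniformly in $i$. Those two terms have conditional mean zero. The centered differences are conditionally independent, so their average is $o_p(n^{-1/2})$. Hence, for each $k\le\kappa(r,r)$,

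$$\sqrt n(\hat f_k-f_Y)=\frac1{\sqrt N}\sum_{i\le N}\zeta_k(X_i,e_i)+O_p(\sqrt nB_{k+1})+o_p(1).\tag{15}$$

*The selected order.* Let $T_k$ be (6) with $B_q$ in place of $\hat M_q$. Since $k+1-q\ge1$, Lemma 3 gives

$$\hat T_k-T_k=O_p(h^r\tau\sqrt n\log n)=o_p(1).$$

Next, $B_q$ is concentrated. For $q\ge2$, replace $|b_i|^q$ by $\min(1,|b_i|^q)$ and drop the cells with more than $Cm$ points. Whp this leaves $B_q$ unchanged. Moving one design point changes the modified statistic by at most $Cm/N$, so its variance is $O(m^2/n)$ by the Efron–Stein inequality. As $h^rm\log n\to0$, there are constants $t_k=t_k(n,P)$ with $T_k-t_k=o_p(1)$.

Define $k^\circ$ as in Step 4, with $t_k$ in place of $\hat T_k$. It is a function of $U$ alone. Since $U$ has a bounded density, $\mathbb P(\hat k=k^\circ)\to1$.

On $\mathcal P(s,L)$ with $s\le\lfloor d/4\rfloor+1$, Lemma 1(ii) gives $T_k\le Ch^{a(k+1)}\sqrt n\log n$ whp. Thus $t_k\to0$ whenever $a(k+1)>d/2$. The same holds for larger $s$, because $T_1$ does not involve $s$, and $h^{2(\lfloor d/4\rfloor+1)}\sqrt n\log n\to0$. This proves (ii).

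Taking $s=r$ shows that $t_{k^\circ}\le2$ for large $n$. Moreover, whp,

$$\sqrt nB_{k+1}\le\sqrt n\,\max_i|b_i|^{k+1-q}B_q\le CT_k/\log n .$$

So $\sqrt nB_{k^\circ+1}=o_p(1)$, and (15) gives (7).

*Gaussian approximation.* The law of $\zeta_k$ depends on $P$ only through $\theta$ and the law of $\mu(X)$. Along any sequence in $\mathcal P(r,L)$, this pair converges along a subsequence. The laws of $\zeta_k$ then converge weakly in $\mathbb H$. Their fourth moments are bounded, so they also converge in quadratic Wasserstein distance.

Coupling the centered summands independently shows that the normalized sum is within $o_p(1)$ of the sum for the limit law. The CLT for iid square-integrable Hilbert space variables applies to the latter. The same coupling shows that the laws of $G_k$ converge. Finally, $k^\circ$ is bounded and independent of the summands, which completes (i). ♢

**Proof of Corollary 1.** The distance between the empirical law of the $a_i$ and the law of $\mu(X)$ tends to zero in probability in the bounded Lipschitz metric, and $\hat\theta-\theta=o_p(1)$. The continuity just proved gives the consistency of $\hat\Sigma$. It also shows that the Prokhorov distance between the estimated Gaussian law and the law of $G_{k^\circ}$ given $k^\circ$ is $o_p(1)$.

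Fix $0<\eta'<\min(\eta/2,1-\alpha)$. Whp, $\hat c+\eta'$ is at least the conditional $(1-\alpha-\eta')$ quantile of $\sup|G_{k^\circ}|$. By Theorem 1(i), the band has coverage at least $1-\alpha-\eta'-o(1)$. Now let $\eta'\to0$. The same argument applies to $|G_{k^\circ}(y)|$, uniformly in $y$. ♢

We turn to the lower bounds. Fix $k$ and $P_0$. A *direction* is $\gamma=(\gamma_0,\gamma_1,\dots,\gamma_k,\gamma_\theta)$, where $\gamma_0$ is bounded with $\mathbb E\gamma_0(X)=0$, the functions $\gamma_1,\dots,\gamma_k$ are smooth on $[0,1]^d$, and $\gamma_\theta$ is a vector. Define

$$\ell_\gamma(x,u)=\gamma_0(x)+\sum_{j=1}^k\gamma_j(x)S_j(u)+\gamma_\theta^T\psi(u),\qquad D(\gamma)=\mathbb E\big[f(y-\mu_0(X))\,\ell_\gamma(X,y-\mu_0(X))\big].$$

Write $\|\ell_\gamma\|$ for the $L^2$ norm of $\ell_\gamma(X,e)$. Direct calculation from (3) gives $D(\gamma)=\mathbb E[\zeta_k(X,e)(y)\,\ell_\gamma(X,e)]$. For singular $\mathcal J_k$, this uses that $\mathcal J_kv=0$ implies $v^T\psi_k\equiv0$, so that $A_k(y)$ lies in the range of $\mathcal J_k$. Since $\zeta_k(y)$ lies in the $L^2$ closure of the $\ell_\gamma$,

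$$\sup_{\gamma}D(\gamma)/\|\ell_\gamma\|=\Sigma_k(y,y)^{1/2}.\tag{16}$$

We next construct priors. Let $\lambda$ satisfy $n\lambda^d\le n^{-\eta}$ for some $\eta>0$. Take a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[1,\infty)$, and put

$$\omega(x)=\sin\varphi(x\log n)\,\cos\varphi((x-1)\log n).$$

For each grid cube $Q=\lambda(j+[0,1]^d)$, $j\in\mathbb Z^d$, define the window $\omega_Q(x)=\prod_i\omega(x_i/\lambda-j_i)$. Keep the windows whose supports meet $[0,1]^d$, and choose $x_Q$ in that intersection.

Then $\sum_Q\omega_Q^2=1$. Outside a set of measure $O(1/\log n)$, one window equals one and all others vanish. For any $s>0$,

$$\Big\|\sum_Q\xi_Q\omega_Q\Big\|_s\le C\max_Q|\xi_Q|\,(\log n/\lambda)^s.\tag{17}$$

Let $\varepsilon\to0$ and $\theta_n\to\theta_0$. For $k\ge2$, let $\nu$ be a probability measure on $[-\varepsilon,\varepsilon]$, and let $v_0,\dots,v_k$ be distinct nodes in that interval. Let $\sigma_Q$ be the unique signed measure on these nodes with

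$$\int d\sigma_Q=\int t\,d\sigma_Q=0,\qquad\int t^j\,d\sigma_Q=j!\,\gamma_j(x_Q)/\sqrt n\quad(2\le j\le k).$$

Call $\gamma$ *admissible* if every $\nu+\sigma_Q$ is a probability measure for large $n$. For such $\gamma$, draw independent $\xi_Q\sim\nu+\sigma_Q$ and set

$$\mu=\mu_0+\gamma_1/\sqrt n+\sum_Q\xi_Q\omega_Q,\qquad f_X=f_0(1+\gamma_0/\sqrt n),\qquad\theta=\theta_n+\gamma_\theta/\sqrt n .\tag{18}$$

For $k=1$, take $\xi_Q=0$ and call every direction admissible. Let $\mathbb Q_\gamma$ be the resulting mixture law of the data.

**Lemma 4.** *Suppose Assumption 1 holds and, if $k\ge2$, every direction with $\inf\gamma_k>0$ is admissible. Suppose each prior (18) is supported in some $\mathcal P(r,L)$ for large $n$. If $\mathrm{CI}_n$ is $r$-honest and $\mathbb Q_0(\sqrt n|\mathrm{CI}_n|>w)\to0$, then $w\ge2z\,\Sigma_k(y,y)^{1/2}$.*

*Proof.* *Step 1: interpolation.* For smooth $F$, the integral $\int F\,d\sigma_Q$ equals the integral of the polynomial interpolating $F$ at the nodes. Newton's formula and the mean value theorem for divided differences give

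$$\int F\,d\sigma_Q=n^{-1/2}\Big\{\sum_{j=2}^k\gamma_j(x_Q)F^{(j)}(0)+O\Big(\varepsilon\max_{j\le k+1}\sup_{|t|\le\varepsilon}|F^{(j)}(t)|\Big)\Big\}.\tag{19}$$

*Step 2: likelihood ratios.* Join two design points if some window is nonzero at both, and call the connected components *clusters*. Given the design, different clusters have independent responses.

The probability that a cluster has more than $J$ points is at most $C_Jn(n\lambda^d)^J$. So whp all clusters have bounded size. Call a point *plain* if it forms a cluster by itself and some window equals one there. The number of other points is $O_p(n^2\lambda^d+n/\log n)=o_p(n)$.

For a cluster $\mathcal C$, let $q_\gamma$ be the conditional density of $u_i=Y_i-\mu_0(X_i)$, $i\in\mathcal C$, and let $p=\prod_{i\in\mathcal C}f(u_i|\theta_0)$. Only boundedly many $\xi_Q$ enter $q_\gamma$. Pass from $q_0$ to $q_\gamma$ by replacing $\nu$ with $\nu+\sigma_Q$, one window at a time, and then changing $\gamma_1$ and $\gamma_\theta$. By (19) and Taylor's formula,

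$$q_\gamma-q_0=n^{-1/2}p\,\{\ell_{\gamma,\mathcal C}+o(1)\Lambda\},\qquad q_0/p=1+o(1)\Lambda,\qquad p/q_0\le\Lambda .\tag{20}$$

Here $\Lambda$ is a product of envelopes in the $u_i$, and $|\ell_{\gamma,\mathcal C}|\le C\Lambda$. For a plain point we may take $\ell_{\gamma,\mathcal C}=\ell_\gamma(X_i,u_i)-\gamma_0(X_i)$.

Under $\mathbb Q_0$, given the design, the variables $V_{\gamma,\mathcal C}=q_\gamma/q_0-1$ are independent and centered. By (20), their fourth moments are $O(n^{-2})$, and the sum of the conditional covariances of $V_{\gamma,\mathcal C}$ and $V_{\gamma',\mathcal C}$ tends in probability to $\mathbb E[(\ell_\gamma-\gamma_0)(\ell_{\gamma'}-\gamma_0')]$.

Expand $\log(1+V_{\gamma,\mathcal C})$ to second order and apply Lyapunov's theorem conditionally. Then add the design log likelihood ratio $\sum_i\log(1+\gamma_0(X_i)/\sqrt n)$. The conditional limit does not depend on the design, so the two parts are asymptotically independent.

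It follows that finitely many of the $\log(d\mathbb Q_\gamma/d\mathbb Q_0)$ are jointly asymptotically normal, with means $-\|\ell_\gamma\|^2/2$ and covariances $\mathbb E\ell_\gamma\ell_{\gamma'}$. The limiting likelihood ratios have mean one, so the ratios are uniformly integrable. Hence $\mathbb Q_\gamma$ is contiguous to $\mathbb Q_0$, and

$$\mathrm{TV}(\mathbb Q_\gamma,\mathbb Q_{\gamma'})\to2\Phi(\|\ell_\gamma-\ell_{\gamma'}\|/2)-1.\tag{21}$$

*Step 3: the target.* Changing one $\xi_Q$ changes $f_Y(y)$ by $O(\varepsilon\lambda^d)$. Its prior variance is therefore $O(\varepsilon^2\lambda^d)=o(1/n)$. Its prior mean is the integral of the one-point density $q_\gamma$ at $y-\mu_0(x)$ against $f_X(x)$. Apply the first expansion in (20), whose remainder is uniform here because all derivatives of $f$ are bounded. With $\bar f_n$ the prior mean for $\gamma=0$, we obtain

$$f_Y(y)=\bar f_n+D(\gamma)/\sqrt n+o_p(n^{-1/2})\quad\text{under the prior for }\gamma.\tag{22}$$

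*Step 4: conclusion.* Suppose $w<2z\,\Sigma_k(y,y)^{1/2}$. By (16), there is $\gamma$ with $D(\gamma)>w$ and $\|\ell_\gamma\|<2z$. Fix $J$, and choose $\gamma^*$ so that $\gamma^{(i)}=\gamma^*+i\gamma$ is admissible for $0\le i\le J$. A large constant $k$-th component suffices.

Let $E_i$ be the event that $\mathrm{CI}_n$ has length at most $w/\sqrt n$ and comes within $(D(\gamma)-w)/(3\sqrt n)$ of $\bar f_n+D(\gamma^{(i)})/\sqrt n$. These events are disjoint. Honesty, (22) and contiguity give $\liminf\mathbb Q_{\gamma^{(i)}}(E_i)\ge1-\alpha$.

For any densities $p_0,\dots,p_J$, we have $\max_ip_i\le p_0+\sum_{i<J}(p_{i+1}-p_i)_+$. Integrating and using (21),

$$(J+1)(1-\alpha)\le1+J\{2\Phi(\|\ell_\gamma\|/2)-1\}.$$

Letting $J\to\infty$ gives $\|\ell_\gamma\|\ge2z$, a contradiction. ♢

**Proof of Theorem 2.** The upper bound follows from Theorem 1(ii), Corollary 1, the monotonicity in (16), and the continuity of $\Sigma_k$ in $\mu$. For $k=1$, the lower bound is Lemma 4 with $\theta_n=\theta_0$.

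Now let $k\ge2$ and $a(k)<d/2$. Put $q=2\lfloor(k-1)/2\rfloor$, so that $a(k)=qs+(k-q)r$. Take $\theta_n=\theta_0$ and

$$\lambda=n^{-(1+\eta)/d},\qquad\delta=\lambda^{s+\eta},\qquad\varepsilon=\lambda^{r+\eta}.$$

For small $\eta>0$, $\sqrt n\,\delta^q\varepsilon^{k-q}\to\infty$.

Use the $q+1$ *small nodes* $i\delta/(2k)$, $0\le i\le q$, and let $\nu$ be uniform on them. Add the *large node* $\varepsilon$ if $k$ is odd, and the large nodes $\pm\varepsilon$ if $k$ is even. This gives $k+1$ nodes. Integrating the Lagrange basis polynomials against $\sigma_Q$ yields

$$\sigma_Q\{v\}=\frac{k!\,\gamma_k(x_Q)+O(\varepsilon)}{\sqrt n\prod_{v'\ne v}(v-v')}.\tag{23}$$

At a large node the product is positive; at $-\varepsilon$ it has an even number of negative factors. So the mass there is positive when $\inf\gamma_k>0$. At a small node the product has modulus at least $c\delta^q\varepsilon^{k-q}$, so the mass tends to zero. Hence such directions are admissible.

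By (17), the perturbations of $\mu_0$ tend to zero in $\|\cdot\|_r$. For $\gamma=0$ only small nodes occur, and the perturbations tend to zero in $\|\cdot\|_s$. Thus (9) implies $\mathbb Q_0(\sqrt n|\mathrm{CI}_n|>w)\to0$, and Lemma 4 applies.

Finally, $\kappa\ge2$ implies $a(\kappa)\le d/2$ by (2). This gives the equality statement. ♢

**Proof of Theorem 3.** For each integer $j$, apply Theorem 1 and Corollary 1 with $r=\eta=1/j$ and $L=j$. Apply Theorem 1(ii) for the finitely many $s=d/(4i)\ge1/j$, $i\in\mathbb N$. For these values, $\kappa(1/j,s)\le2i$, because $a(2i+1)=d/2+1/j$.

Choose increasing $n_j$ such that, for $n\ge n_j$, all the approximation errors and exceptional probabilities in these statements are at most $1/j$. Set $r_n=\eta_n=1/j$ for $n_j\le n<n_{j+1}$.

A fixed class $\mathcal P(s,L)$ lies, for large $j$, in both $\mathcal P(1/j,j)$ and $\mathcal P(d/(4i),j)$, where $i=\lceil d/(4s)\rceil$. This proves the claims about the estimator and the upper bound on $w(0,s)$.

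For $k=2\lceil d/(4s)\rceil$ we have $(k-2)s<d/2$. Hence $a(k)<d/2$ for small $r$, and Theorem 2 gives the matching lower bound. ♢

**Proof of Theorem 4(i).** Put $k=\lceil d/(4r)\rceil$. For $k=1$, apply Lemma 4 with $\theta_n=\theta_0$. Otherwise $r<d/4$, and we take

$$\lambda=n^{-2/(d+4r)},\qquad\delta=\lambda^{r+\eta},\qquad\theta_n=\theta_0-\delta^2 .$$

Then $n\lambda^d$ decays polynomially, and $n^2\lambda^d\delta^4\to0$. Since $k<1+d/(4r)$, also $\sqrt n\,\delta^k\to\infty$ for small $\eta$.

Choose $J\ge k+1$ with $n\delta^{4J}\to0$. Let $\nu$ be the $J$-point Gauss–Hermite quadrature measure for $N(0,\delta^2)$. It has fixed positive weights, has nodes bounded by $\varepsilon=C\delta$, and matches the normal moments up to order $2J-1$.

Use $k+1$ of these nodes for $\sigma_Q$. By (23), its masses are $O(n^{-1/2}\delta^{-k})=o(1)$, so all directions are admissible. By (17), the priors are supported in some $\mathcal P(r,L)$. To apply Lemma 4, it suffices to show that $\mathrm{TV}(\mathbb Q_0,P_0^n)\to0$.

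Condition on a design with bounded clusters. In a cluster, both $q_0$ and $p$ are convolutions of $N(0,\theta_nI)$ with a centered mixing law. For $q_0$ this is the law of $(\sum_Q\xi_Q\omega_Q(X_i))_{i\in\mathcal C}$, and for $p$ it is $N(0,\delta^2I)$. Denote their moments by $m_\alpha$ and $m'_\alpha$, for multi-indices $\alpha$. Both are bounded by $(C\delta)^{|\alpha|}\sqrt{\alpha!}$.

The density $p$ is at least a constant times the $N(0,\theta_nI)$ density. Expanding in Hermite polynomials for the latter gives

$$\int\frac{(q_0-p)^2}{p}\le C\sum_\alpha\frac{(m_\alpha-m'_\alpha)^2}{\alpha!\,\theta_n^{|\alpha|}} .$$

This is $O(\delta^4)$ for every cluster, because the means agree. For a one-point cluster it is $O(\delta^{4J})$, because $\sum_Q\omega_Q^2=1$ makes the moments agree up to order $2J-1$.

There are $O_p(n^2\lambda^d)$ clusters with more than one point. The sum of the $\chi^2$ divergences is therefore $O_p(n^2\lambda^d\delta^4+n\delta^{4J})=o_p(1)$, which proves the total variation claim.

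It remains to prove divergence. Let $\mathrm{He}_j$ be the Hermite polynomials. The sum in (10) equals

$$\mathbb E\Big[\phi_\theta(y-\mu(X))^2\sum_{j=1}^k\mathrm{He}_j\big(\{y-\mu(X)\}/\sqrt\theta\big)^2/j!\Big].$$

Mehler's formula states that $\sum_{j\ge0}t^j\mathrm{He}_j(u)^2/j!=(1-t^2)^{-1/2}e^{u^2t/(1+t)}$ for $0\le t<1$. This tends to infinity as $t\uparrow1$. Monotone convergence gives $\Sigma_k(y,y)\to\infty$. ♢

**Proof of Theorem 4(ii).** Here $W$ takes cell averages, and $r\le1$. Whp every cell contains at least four points of the second block. Given the cell labels, the selected observations are independent, each with the law of $(X,Y)$ conditioned on its cell. We work conditionally on these labels.

*Variance estimation.* We have $\mathbb P\{\chi_Q(\lambda)=1\}\asymp(\lambda/h)^d$. So $\tilde\theta$ averages $\asymp h_*^d/h^{2d}$ terms whp, each with bounded variance and bias $O(h_*^{2r})$. Thus

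$$\tilde\theta-\theta=O_p(h^dh_*^{-d/2}+h_*^{2r}).\tag{24}$$

If $r>d/4$, this is $O_p(\tau)$. Since $\mathcal J_1>0$, (15) holds for $k=1$, and $\sqrt nB_2=O_p(\sqrt nh^{2r})=o_p(1)$. This settles that case.

From now on let $r\le d/4$. Then both terms in (24) are of order $h_*^{2r}$. So $\vartheta:=\theta-\hat\theta$ lies in $[0,2h_*^{2r}\log n]$ whp.

*The test.* Let $\Pi_\lambda$ be conditional expectation under $f_X$ on dyadic cubes of side $\lambda$. Norms below are in $L^p(f_X)$. Write $\pi_{Q'}$ for the probability of a cube $Q'$, and $\mu_{Q'}$ for the mean of $\mu$ on it. Independence gives

$$\mathbb EV(\lambda)=\frac{h^{2d}}{\lambda^d}\sum_Q\sum_{Q'\subset Q}\Big(\frac{\pi_{Q'}}{\pi_Q}\Big)^2(\mu_{Q'}-\mu_Q)^2\asymp\|\Pi_\lambda\mu-\Pi_h\mu\|_{L^2}^2,\qquad\mathrm{Var}\,V(\lambda)\le Ch^{2d}\lambda^{-d},$$

where $Q'$ runs over dyadic cubes of side $\lambda$. There are $O(\log n)$ scales. By Chebyshev's inequality, whp every $V(\lambda)$ differs from its mean by less than half its threshold in (11).

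If $s>d/4$, then $\mathbb EV(\lambda)\le Ch^{2\min(s,1)}=o(h^{d/2})$, where we used $d\le3$. The thresholds exceed $h^{d/2}$, so the test accepts whp.

On $\mathcal P(r,L)$, outside an event of vanishing probability, acceptance implies

$$\|\Pi_\lambda\mu-\Pi_h\mu\|_{L^2}^2\le Ch^d\lambda^{-d/2}\log n\quad\text{for all dyadic }\lambda\in[h_*,h].\tag{25}$$

Let $k=\lfloor d/(4r)\rfloor+1$. For $h_*\le\lambda<h$, the increment $\Pi_\lambda\mu-\Pi_{2\lambda}\mu$ is bounded by $C\lambda^r$. By orthogonality, its squared $L^2$ norm also obeys the bound in (25). Since $r(k-1)<d/2$,

$$\|\Pi_\lambda\mu-\Pi_{2\lambda}\mu\|_{L^{k+1}}^{k+1}\le Ch^d\lambda^{r(k-1)-d/2}\log n\le Ch_*^{r(k+1)}\log n .$$

Sum over scales and use $|\mu-\Pi_{h_*}\mu|\le Ch_*^r$ to obtain $\|\mu-\Pi_h\mu\|_{L^{k+1}}\le Ch_*^r\log^2n$.

Jensen's inequality in each cell gives $\sum_i|b_i|^{k+1}\le2^{k+1}\sum_i|(\mu-\Pi_h\mu)(X_i)|^{k+1}$. Hence

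$$B_{k+1}=O_p\big((h_*^r\log^2n)^{k+1}\big)=o_p(n^{-1/2}),$$

where the last step uses $k>d/(4r)$.

If the test rejects, then $(\hat k+1)r>d/2$, and Lemma 1(ii) gives $B_{\hat k+1}=o_p(n^{-1/2})$ directly. In either case $\hat k\ge2$ and $\hat k>d/(4r)$.

*The expansion.* Condition on the design and on the two preliminary blocks, which determine $\hat k$. On an extended probability space, write $e_i=e_i'+\sqrt\vartheta\,\xi_i$, with independent $e_i'\sim N(0,\hat\theta)$ and $\xi_i\sim N(0,1)$. Whp $\max_i|\sqrt\vartheta\,\xi_i|\le Ch_*^r\log n$.

Given the $\xi_i$, apply the second case of Lemma 3, with noise variance $\hat\theta$ and with $\Delta_i+\sqrt\vartheta\,\xi_i$ in place of $\Delta_i$. Each $b_i$ changes by $O(h_*^r\log n)$, so $B_{\hat k+1}$ remains $o_p(n^{-1/2})$. Therefore

$$\hat f_Y=\frac1N\sum_{i\le N}\Big\{\phi_{\hat\theta}(\cdot-\mu(X_i)-\sqrt\vartheta\,\xi_i)+g_i(R_i)-\mathbb E[g_i(R_i)\mid\xi_i]\Big\}+o_p(n^{-1/2}).$$

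The summands are conditionally independent, with mean exactly $\phi_\theta(\cdot-\mu(X_i))$. The function $g_i$ is a polynomial of bounded degree, and $\Delta_i$ and $\vartheta$ tend to zero. So each summand differs from $f_Y+\zeta_{\hat k}(X_i,e_i)$ by a centered variable whose conditional $L^2$ norm tends to zero uniformly in $i$.

This proves (7) with $k^\circ=\hat k$. The Gaussian approximation and Corollary 1 follow as before. If $s>d/4$ and $d/(4r)$ is not an integer, the selected order is whp $\lceil d/(4r)\rceil$, and part (i) gives the stated value of $w(r,s)$. ♢
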